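\documentclass[10pt,twoside,twocolumn,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\sloppy

\title{Regret of Online Coded Edge Computing:\\ A Short Proof by Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who offloads deadline-constrained jobs to unreliable edge devices has to learn which devices to trust. Yang, Pedarsani and Avestimehr modeled this task as a contextual-combinatorial multi-armed bandit (CC-MAB), and gave an explicit regret bound of order $T^{\frac{2\alpha+D}{3\alpha+D}}\log T$ for their online coded edge computing policy. We give a short, self-contained proof of that bound, for the same policy and the same parameters. The proof applies one variance computation twice. It needs no tail inequality, no union bound and no classification of subsets of devices. It also gives a stronger conclusion: the term that depends on the number of devices disappears, as does a binomial factor that can be exponential in the budget.
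\end{abstract}

\section{Introduction}
Coded computing protects a distributed job against slow workers, since the job can be decoded from any sufficiently large set of results. In an edge network, the user must still decide which devices to pay for, and their chances of meeting the deadline are unknown. The \emph{online coded edge computing policy} of Yang, Pedarsani and Avestimehr~\cite{YPA} learns these chances from context. It divides the context space into hypercubes, samples those that have too few observations, and otherwise acts on its empirical estimates. The main theorem of~\cite{YPA} is an explicit sublinear bound on the regret of this policy.

The proof in~\cite{YPA} introduces three auxiliary vectors of success probabilities and uses them to classify subsets of devices as suboptimal or near-optimal. The selection of a suboptimal subset is covered by three events, two of which are estimated by Hoeffding's inequality, and the estimates are summed over all subsets. Errors are transferred from devices to subsets by a polynomial identity, proved by induction on the recovery threshold.

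In this paper, we show that all of these steps can be dropped. The regret of an exploitation round is at most the estimation error on the optimal set plus the estimation error on the selected set. The optimal set is not random, so a variance bound controls its error. The selected set depends on the data, which is the usual reason for making all estimates accurate simultaneously. However, \emph{a hypercube gains an observation whenever it is selected}. After $j$ selections its mean-square noise is at most $1/(2j)$, so its squared noise sums to at most $\log T$ in expectation over the whole run. Simultaneous accuracy is therefore never needed.

Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{YPA}, with its constants and for every horizon. The only result used without proof is the Cauchy--Schwarz inequality.
\item The bound we obtain is independent of the number of devices and of the recovery thresholds, and is linear in the budget.
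\end{itemize}

\subsection{Related Prior Work}
Three lines of work are relevant: partition-based contextual bandits, general techniques of regret analysis, and averages of adaptively collected samples.

The division of regret into exploration, suboptimal and near-optimal terms appears in the work of Tekin and van der Schaar~\cite{TvdS}. Partition-based policies for CC-MAB were developed by Chen, Xu and Lu~\cite{CXL} for submodular rewards, and by Chen and Xu~\cite{CX} for task replication, which corresponds to recovery threshold one. The closest work is~\cite{YPA}, which treats general thresholds, and we know of no other proof of its theorem. We keep its count of exploration rounds and replace its analysis of exploitation. Nika, Elahi and Tekin~\cite{NET} obtain a better exponent for Lipschitz means, using a different policy based on confidence bounds and adaptive discretization.

Monotonicity and Lipschitz continuity of the reward are standard hypotheses for combinatorial bandits~\cite{CWY,NET}. We verify them by the classical coupling of Bernoulli variables. Indexing the error of the optimal arm by time, and that of the played arm by its number of plays, is familiar from the analysis of UCB~\cite[Ch.~8]{LS}, where it is combined with exponential tail bounds. Controlling regret through the total squared error on played actions is central to the regression approach of Foster and Rakhlin~\cite{FR}. We borrow both ideas.

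Shin, Ramdas and Rinaldo~\cite{SRR} study the bias and risk of sample means under adaptive sampling in much greater generality than we need. Our Lemma~\ref{lem:var} is the weighted-square computation behind the H\'ajek--R\'enyi inequality~\cite{HR} and its martingale form~\cite{Chow}. We claim no novelty for our two lemmas. The contribution is to show that they suffice for the theorem.

\section{System Model}
We recall the setting of~\cite{YPA}. Logarithms are natural.

\subsection{Computation Model}
One job arrives in each round $t=1,\dots,T$. It asks for the values of a polynomial $f_t$ on $k$ data blocks, which the devices store in encoded form. Under Lagrange coding~\cite{LCC}, any $Y^t=(k-1)\deg(f_t)+1$ results determine these values. Coding enters the analysis only through the positive integer $Y^t$, called the recovery threshold.

\subsection{Network Model}
Round $t$ comes with a nonempty set $\cV^t$ of available devices, contained in a finite set $\cV$, and an integer budget $b^t\ge1$. We write $B=\max_t b^t$. Each $\nu\in\cV^t$ has an observable context $\phi^t_\nu\in\Phi=[0,1]^D$. As in~\cite{YPA}, the sequence of thresholds, available sets, budgets and contexts is arbitrary but fixed.

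The indicator $q^t_\nu$ that device $\nu$ meets the deadline is Bernoulli with mean $\mu(\phi^t_\nu)$, where $\mu:\Phi\to[0,1]$ is unknown. These indicators are independent across devices and rounds. We write $\bmu^t=(\mu(\phi^t_\nu))_{\nu\in\cV^t}$.

\subsection{Problem Statement}
The user selects $\cA^t\subseteq\cV^t$ with $|\cA^t|\le b^t$, and then observes $q^t_\nu$ for $\nu\in\cA^t$. It pays $\eta\ge0$ per selected device and earns $1$ if at least $Y^t$ of them meet the deadline. The objective is the expected total reward, net of costs.

\section{Online Coded Edge Computing}
This section defines the regret and describes the two policies of~\cite{YPA}.

\subsection{CC-MAB for Coded Edge Computing}
For $\bx\in[0,1]^{\cV^t}$, let $Z_\nu$ be independent Bernoulli variables with means $x_\nu$. Under these success probabilities, a set $\cA\subseteq\cV^t$ has expected reward
\begin{equation}\label{eq:u}
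u_t(\bx,\cA)=\Pr\Big(\sum_{\nu\in\cA}Z_\nu\ge Y^t\Big)-\eta|\cA|.
\end{equation}
We need two properties of this function, proved in Appendix~\ref{app:reward}.

\begin{lemma}\label{lem:reward}
For all $\bx,\by\in[0,1]^{\cV^t}$ and $\cA\subseteq\cV^t$,
\begin{equation}\label{eq:lip}
|u_t(\bx,\cA)-u_t(\by,\cA)|\le\sum_{\nu\in\cA}|x_\nu-y_\nu|.
\end{equation}
Among sets of size $n$, the function $u_t(\bx,\cdot)$ is maximized by $n$ devices with the largest values $x_\nu$.
\end{lemma}

\subsection{Optimal Offline Policy}
Given $\bx$, the offline policy tries the best $n$ devices for each admissible size $n\le b^t$, and returns the candidate of largest expected reward. By Lemma~\ref{lem:reward}, it maximizes $u_t(\bx,\cdot)$ over all sets of admissible size.\footnote{The optimization problem in~\cite{YPA} admits every size up to $b^t$, while its Algorithm~1 tries the sizes $Y^t,\dots,b^t$. Our proof covers both conventions. It uses only that the benchmark and the exploitation phase call the same offline policy.} Let $\cA^{t*}$ be its output for $\bx=\bmu^t$, with ties broken by a fixed rule. The regret of the decisions $\cA^1,\dots,\cA^T$ is
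\[
R(T)=\E\sum_{t=1}^T\Delta_t,\qquad
\Delta_t=u_t(\bmu^t,\cA^{t*})-u_t(\bmu^t,\cA^t).
\]

\subsection{Online Coded Edge Computing Policy}
The parameters are a positive integer $h_T$ and an increasing function $K(t)\ge0$. The space $\Phi$ is partitioned into $N=h_T^D$ hypercubes of side $1/h_T$, and $p^t_\nu$ denotes the one containing $\phi^t_\nu$. An \emph{observation of $p$} is a pair $(s,\nu)$ with $\nu\in\cA^s$ and $p^s_\nu=p$. Let $C^t(p)$ be the number of observations of $p$ before round $t$, and let $\hat\mu^t(p)$ be the average of their outcomes $q^s_\nu$. An empty average is $0$ throughout. A device $\nu\in\cV^t$ is \emph{under-explored} if $C^t(p^t_\nu)\le K(t)$.

\textbf{Exploration Phase:} If some device is under-explored, the policy selects as many under-explored devices as the budget allows, choosing at random if there are too many. Any remaining budget goes to the other devices with the highest estimates.

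\textbf{Exploitation Phase:} Otherwise, $\cA^t$ is the output of the offline policy for $\hat{\bmu}^t=(\hat\mu^t(p^t_\nu))_{\nu\in\cV^t}$.

\section{Asymptotic Optimality of Online Coded Edge Computing Policy}
We work under the smoothness hypothesis of~\cite{YPA}.

\begin{assumption}[H\"older Condition]\label{ass:holder}
There are $L,\alpha>0$ such that $|\mu(\phi)-\mu(\phi')|\le L\|\phi-\phi'\|_2^\alpha$ for all $\phi,\phi'\in\Phi$.
\end{assumption}

\begin{theorem}[Regret Upper Bound]\label{thm:main}
Under Assumption~\ref{ass:holder}, for every $T\ge1$, the policy with $K(t)=t^{\frac{2\alpha}{3\alpha+D}}\log t$ and $h_T=\lceil T^{\frac1{3\alpha+D}}\rceil$ satisfies
\begin{align}
R(T)\le{}&(1+\eta B)2^D\big(T^{\frac{2\alpha+D}{3\alpha+D}}\log T+T^{\frac D{3\alpha+D}}\big)\nonumber\\
&+\Big(2LD^{\frac\alpha2}+\frac{5\alpha+2D}{2\alpha+D}\Big)B\,T^{\frac{2\alpha+D}{3\alpha+D}}.\label{eq:new}
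\end{align}
It also satisfies the bound of \cite[Theorem~1]{YPA}, namely
\begin{align}
R(T)\le{}&(1+\eta B)2^D\big(T^{\frac{2\alpha+D}{3\alpha+D}}\log T+T^{\frac D{3\alpha+D}}\big)\nonumber\\
&+(1+\eta B)B\frac{\pi^2}3\sum_{i=1}^B\binom{|\cV|}{i}\nonumber\\
&+\Big(3LD^{\frac\alpha2}+\frac{6\alpha+2D}{2\alpha+D}\Big)BM\,T^{\frac{2\alpha+D}{3\alpha+D}},\label{eq:old}
\end{align}
where $M=\max_t\binom{B-1}{Y^t-1}$.
\end{theorem}

\begin{proof}
The proof rests on the following variance bound, derived in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
Let $\xi_1,\dots,\xi_n$ be independent, with mean $0$ and variance at most $1/4$. Suppose that each $\xi_i$ is kept or discarded according to a rule that depends only on $\xi_1,\dots,\xi_{i-1}$. Let $C$ be the number of kept variables and $\bar\xi$ their average. Then, for every real $a>0$,
\[
\E\big[\bar\xi^{\,2}\,\one_{\{C\ge a\}}\big]\le\frac1{2a}.
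\]
\end{lemma}

We apply it to the noise variables $\xi^t_\nu=q^t_\nu-\mu(\phi^t_\nu)$, listed round by round. Condition on the internal randomness of the policy, so that $\cA^t$ is a function of the noise of earlier rounds. Any rule that decides whether to keep $\xi^t_\nu$ from $\cA^1,\dots,\cA^t$ is then allowed in Lemma~\ref{lem:var}. Let $\eps^t(p)$ be the average noise of the observations of $p$ before round $t$.

Put $\beta=\frac{\alpha}{3\alpha+D}$, so that $K(t)=t^{2\beta}\log t$. Since $N\le2^DT^{\frac D{3\alpha+D}}$, inequality \eqref{eq:new} follows from
\begin{align}
R(T)\le{}&(1+\eta B)N(K(T)+1)\nonumber\\
&+\Big(2LD^{\frac\alpha2}+\frac1{1-\beta}+1\Big)BT^{1-\beta}.\label{eq:goal}
\end{align}
Rewards lie in $[-\eta B,1]$, so $\Delta_t\le1+\eta B$. Thus \eqref{eq:goal} is trivial if $NK(T)>T$, and we may assume that
\begin{equation}\label{eq:small}
N\log T\le T^{1-2\beta}.
\end{equation}

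\textbf{Exploration rounds.} Each such round increases an integer counter whose value is at most $K(T)$. This happens at most $K(T)+1$ times to each of the $N$ counters. These rounds therefore contribute at most the first term of \eqref{eq:goal}.

\textbf{Exploitation rounds.} In such a round, for each $\nu\in\cV^t$, the number $\hat\mu^t(p^t_\nu)-\eps^t(p^t_\nu)$ is a nonempty average of values of $\mu$ on $p^t_\nu$. This hypercube has diameter $\sqrt D/h_T$, and $h_T^{-\alpha}\le T^{-\beta}$. Assumption~\ref{ass:holder} gives
\[
|\hat\mu^t(p^t_\nu)-\mu(\phi^t_\nu)|\le LD^{\frac\alpha2}T^{-\beta}+|\eps^t(p^t_\nu)|.
\]
The policy ensures $u_t(\hat{\bmu}^t,\cA^{t*})\le u_t(\hat{\bmu}^t,\cA^t)$. Applying \eqref{eq:lip} to both sides, we get
\begin{align}
\Delta_t\le{}&2BLD^{\frac\alpha2}T^{-\beta}\nonumber\\
&+\sum_{\nu\in\cA^{t*}}|\eps^t(p^t_\nu)|+\sum_{\nu\in\cA^t}|\eps^t(p^t_\nu)|.\label{eq:round}
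\end{align}
The first term sums to at most $2LD^{\frac\alpha2}BT^{1-\beta}$ over the horizon. We bound the other two in turn.

\emph{The optimal sets.} Round $1$ explores, so let $t\ge2$. The set $\cA^{t*}$ is not random. For $\nu\in\cA^{t*}$, apply Lemma~\ref{lem:var} with $a=K(t)$, keeping the observations of $p^t_\nu$ before round $t$. Exploitation implies $C^t(p^t_\nu)>K(t)$, so Cauchy--Schwarz and $2\log t>1$ give
\[
\E\big[|\eps^t(p^t_\nu)|\,\one_{\{t\text{ exploits}\}}\big]\le(2K(t))^{-1/2}\le t^{-\beta}.
\]
The expected total contribution of the sums over $\cA^{t*}$ is thus at most
\begin{equation}\label{eq:opt}
B\sum_{t=2}^Tt^{-\beta}\le\frac{BT^{1-\beta}}{1-\beta}.
\end{equation}

\emph{The selected sets.} Say that a round \emph{visits} $p$ if it produces an observation of $p$. At the first visit, $\eps^t(p)=0$. At visit $j+1$, if it occurs, $\eps^t(p)$ is the average noise from the first $j$ visits, which contain at least $j$ observations of $p$. Apply Lemma~\ref{lem:var} with $a=j$, keeping an observation of $p$ exactly when fewer than $j$ earlier rounds visited $p$. Summing over $j$ gives
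\[
\E\sum_{t\text{ visits }p}\eps^t(p)^2\le\sum_{j=1}^{T-1}\frac1{2j}\le\sum_{j=2}^{T}\frac1j\le\log T.
\]
There are $N$ hypercubes, at most $B$ observations per visit, and at most $BT$ observations in all. By Cauchy--Schwarz and \eqref{eq:small},
\begin{align}
\E\sum_{t=1}^T\sum_{\nu\in\cA^t}|\eps^t(p^t_\nu)|
&\le\sqrt{BT\cdot BN\log T}\nonumber\\
&\le BT^{1-\beta}.\label{eq:sel}
\end{align}
Summing \eqref{eq:round} over the exploitation rounds and using \eqref{eq:opt} and \eqref{eq:sel} gives the second term of \eqref{eq:goal}. This proves \eqref{eq:new}.

If $M\ge1$, then \eqref{eq:new} implies \eqref{eq:old} term by term. If $M=0$, then every $Y^t$ exceeds $B$, so $u_t(\bx,\cA)=-\eta|\cA|$ for all admissible $\cA$ and all $\bx$. Exploitation then has no regret, and the exploration bound alone gives \eqref{eq:old}.
\end{proof}

\begin{remark}
The counter $C^t(p)$ depends on earlier outcomes. The argument in \cite[Appendix~B]{YPA} uses it as the sample size in Hoeffding's inequality, a step that needs a further justification, for example by an exponential supermartingale. The same need arises if one shortens that proof by the usual device of an event on which all estimates are accurate. Lemma~\ref{lem:var} allows a random sample size from the outset, and there is no failure event to pay for.
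\end{remark}

\begin{remark}
In~\cite{YPA}, the logarithm in $K(t)$ makes the failure probabilities summable. Here it can be omitted. With $K(t)=t^{2\beta}$, exploration costs $O(T^{1-\beta})$, because $N\le2^DT^{1-3\beta}$. Inequalities \eqref{eq:round} and \eqref{eq:opt} still hold. The first line of \eqref{eq:sel}, which does not use \eqref{eq:small}, is $O(T^{1-3\beta/2}\sqrt{\log T})$. This variant of the policy therefore has regret $O(T^{\frac{2\alpha+D}{3\alpha+D}})$.
\end{remark}

\section{Concluding Remarks and Future Directions}
The regret bound for online coded edge computing follows from a count of exploration rounds, a coupling and a variance computation. Estimates need to be accurate only on average, and only on the optimal and the selected devices. Our treatment of the optimal sets uses the fact that the contexts do not react to past outcomes. It would be interesting to find an equally elementary analysis for an extension of the model in which they do.

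\appendices

\section{Proof of Lemma~\ref{lem:reward}}\label{app:reward}
Take independent uniform variables $U_\nu$ on $[0,1]$. Realize the successes under $\bx$ as $\one_{\{U_\nu\le x_\nu\}}$ and those under $\by$ as $\one_{\{U_\nu\le y_\nu\}}$. The two rewards of $\cA$ differ by at most the number of $\nu\in\cA$ at which these indicators disagree. That number has mean $\sum_{\nu\in\cA}|x_\nu-y_\nu|$, which proves \eqref{eq:lip}.

The same representation shows that the probability in \eqref{eq:u} is a symmetric, nondecreasing function of $(x_\nu)_{\nu\in\cA}$. The $i$th largest of these entries is at most the $i$th largest entry of $\bx$, which proves the second claim.\qed

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
Let $I_i$ indicate that $\xi_i$ is kept. For $0\le i\le n$, put
\[
S_i=\sum_{l\le i}I_l\xi_l,\qquad w_i=\max\Big(a,\sum_{l\le i}I_l\Big)^{-2}.
\]
The variables $w_i$, $I_i$ and $S_{i-1}$ are functions of $\xi_1,\dots,\xi_{i-1}$. Hence the cross term of $w_i(S_{i-1}+I_i\xi_i)^2$ has mean zero. Since $w_i\le w_{i-1}$,
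\[
\E[w_iS_i^2]\le\E[w_{i-1}S_{i-1}^2]+\tfrac14\E[w_iI_i].
\]
On every sample path,
\[
\sum_{i=1}^nw_iI_i=\sum_{c=1}^{C}\frac1{\max(a,c)^2}\le\int_0^\infty\frac{dy}{\max(a,y)^2}=\frac2a.
\]
Summing over $i$ gives $\E[w_nS_n^2]\le\frac1{2a}$. Finally, $w_nS_n^2=\bar\xi^{\,2}$ whenever $C\ge a$.\qed

\end{document}
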